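# Bounds on the Length of Bottleneck-Optimal Tours in the Metric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric TSP with triangle inequality is considered with two criteria derived from the same weights, the length and the bottleneck of a tour. The tree algorithm is known to give, with suitable shortcuts, a factor 2 for the length together with a factor 3 for the bottleneck. We show that the factor 2 cannot be kept if the bottleneck is to be optimal. There are instances whose only bottleneck-optimal tour is at least $12/5-\varepsilon$ times as long as a shortest tour. The loss is nevertheless bounded: every instance has a bottleneck-optimal tour of at most 6 times the shortest length. In polynomial time, the factor 6 for the length is attained together with a factor 2 for the bottleneck.

**Keywords:** Multicriteria Optimization, Travelling Salesman Problem, Bottleneck Objective, Uniquely Hamiltonian Graphs

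**AMS subject classification:** 90C29, 90C27, 05C45

## 1 Introduction

A route should often be short and also avoid long single stages. The two aims may conflict. In this paper we ask how strong the conflict can be in the travelling salesman problem (TSP).

The question comes from Ehrgott [6]. He shows that, for several sum objectives, the tree algorithm keeps its factor 2 against all Pareto optimal tours when objective vectors are compared by their norms. He leaves mixed objectives aside and asks for guarantees that hold in each component separately. He also mentions the problem of Sigal [19], in which one sum and one bottleneck objective come from the same cost matrix, and notes that Sigal's heuristic comes without a performance ratio. We investigate how far the guarantee of the tree algorithm extends to this problem.

Section 2 contains the lower bound. A recursive construction based on the Petersen graph shows that an optimal bottleneck can cost a factor $12/5$ in length. In Section 3 we prove that it never costs more than a factor 6. Both results rest on one combinatorial question: how many edges between cliques does a Hamiltonian cycle need? Section 4 gives a polynomial time algorithm with component-wise guarantees.

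We first fix notation and describe what was known.

### 1.1 Length and Bottleneck

Let $n\ge3$, and let $w$ be nonnegative weights on the edges of $K_n$ which satisfy the triangle inequality and are not all zero. A tour is a Hamiltonian cycle $C$ of $K_n$. Its length and its bottleneck are

$$\ell(C)=\sum_{e\in C}w(e),\qquad b(C)=\max_{e\in C}w(e).$$

Their minima over all tours are denoted by $\ell^*$ and $b^*$. Both are positive. A tour is Pareto optimal if no tour is at least as good in both criteria and better in one.

**Definition 1** *For $\beta\ge1$, let $\alpha(\beta)$ be the supremum, over all instances, of*

$$\frac{\min\{\ell(C): b(C)\le\beta b^*\}}{\ell^*}.$$

Our main results, Theorems 1 and 2, give

$$\max\Big\{2,\ \frac{12}{12\beta-7}\Big\}\ \le\ \alpha(\beta)\ \le\ 2+\frac4\beta .$$

In particular, $12/5\le\alpha(1)\le6$.

### 1.2 Earlier Work

Sekanina [18] proved that the cube of a tree is Hamiltonian. The cycle can be chosen as a shortcut of a closed walk using each tree edge twice, see [3]. Applied to a minimum spanning tree, this is a version of the tree algorithm with $\ell(C)\le2\ell^*$ and $b(C)\le3b^*$. With the elementary Example 1 below, it settles $\alpha(\beta)=2$ for $\beta\ge3$. To our knowledge, it was known neither that $\alpha(1)$ exceeds 2 nor that it is finite.

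For the bottleneck alone, Parker and Rardin [16] obtain the factor 2 from Fleischner's theorem [8]. They show that it is best possible in polynomial time unless $P=NP$. Bender and Chekuri [4] use the same theorem for a sum objective under a relaxed triangle inequality. Threshold methods, see [10], reduce problems with additional bottleneck objectives to single criterion problems. They do not bound the spread of the Pareto optimal values.

If a Hamiltonian graph is partitioned into $N$ cliques, 2-exchanges produce a Hamiltonian cycle with at most two edges between any two cliques. Such quadratic bounds are used in parameterized algorithms [11, 14]. We replace $N(N-1)$ by $6(N-1)$.

Two ideas are borrowed. The Petersen graph has been used to force unique cycles in [7, 9]. Using one spanning tree for connectivity and a second one for parity is due to Jaeger [12].

## 2 Lower Bounds

We begin with the reason why the factor 2 is needed for every $\beta$.

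**Example 1** Let $M>2\beta$ and $n>M+1$, and put $w(i,j)=\min\{|i-j|,M\}$. The tour $1,3,5,\dots,6,4,2$ attains $b^*=2$. Every tour with bottleneck less than $M$ has length at least $2(n-1)$, whereas the tour $1,2,\dots,n$ has length $n-1+M$. Letting $n$ grow gives $\alpha(\beta)\ge2$.

To exceed 2, we construct graphs which have only one Hamiltonian cycle although they can be partitioned into cliques of average size close to $12/5$.

### 2.1 Uniquely Hamiltonian Graphs with Few Cliques

We define *fragments* $X_0,X_1,\dots$ recursively. Some nodes of a fragment are *marked*, and the others are grouped into adjacent *pairs*. Two unmarked nodes are its *ports*. At each port there is a pendant edge, called a *lead*, whose outer end is not a node of the fragment.

- $X_0$ is a triangle with one marked node. The other two nodes form a pair and are the ports.
- $X_{j+1}$ consists of a path $h_1h_2\dots h_6$ of new unmarked nodes and three copies $Y_1,Y_2,Y_3$ of $X_j$. The two leads of $Y_i$ end at $h_i$ and $h_{i+3}$. The new pairs are $\{h_1,h_2\}$, $\{h_3,h_4\}$ and $\{h_5,h_6\}$. The ports are $h_1$ and $h_6$.

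By induction, $X_j$ has $3^j$ marked and $5\cdot3^j-3$ unmarked nodes.

**Lemma 1** *$X_j$ has exactly one Hamiltonian path between its ports. No edge of this path joins the two nodes of a pair.*

**Proof:**

This is clear for $X_0$. A Hamiltonian path of $X_{j+1}$ from $h_1$ to $h_6$ must enter and leave each $Y_i$. It therefore uses both leads of $Y_i$ and the unique Hamiltonian path between them. It has no further edge at $h_1$ or $h_6$, so it must use $[h_2,h_3]$ and $[h_4,h_5]$. These edges do give a Hamiltonian path, namely

$$h_1,\ Y_1,\ h_4,\ h_5,\ Y_2,\ h_2,\ h_3,\ Y_3,\ h_6 . \qquad\square$$

All marked nodes will later be joined to each other, so we must also control paths that end at marked nodes. A *cover* of a fragment is an acyclic set of its edges and leads in which every unmarked node has degree 2 and every marked node has degree at most 2. The outer ends of the two leads are regarded as distinct.

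**Lemma 2** *Every cover of $X_j$ contains a lead. If it contains both leads, they lie on the same path of the cover.*

**Proof:**

A cover of $X_0$ without leads would be the whole triangle, which is not acyclic. If both leads are used, each port has exactly one further edge. The ports are then joined either directly or through the marked node.

Now let $S$ be a cover of $X_{j+1}$. It induces a cover of each $Y_i$. By induction it contains one or two leads of $Y_i$, and in the latter case it connects them within $Y_i$.

Shrink each $Y_i$ to a node $u_i$, discarding the edges inside $Y_i$. Then $S$ becomes an edge set $S'$ in which every $h_i$ has degree 2 and every $u_i$ has degree 1 or 2. Each passage of $S'$ through a node $u_i$ corresponds to a path of $S$ through $Y_i$. Hence $S'$ is acyclic, and if it connects the two leads of $X_{j+1}$, so does $S$.

Thus $S'$ consists of disjoint paths covering $h_1,\dots,h_6,u_1,u_2,u_3$. Each path has two distinct ends, and each end is a node $u_i$ or the outer end of a lead of $X_{j+1}$.

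In the shrunken fragment, replace the two leads by an edge $[h_6,h_1]$ and add a node $z$ adjacent to $u_1,u_2,u_3$. The result is the Petersen graph, which has no Hamiltonian cycle. There are two cases to exclude.

1. *$S'$ contains neither lead.* Only three ends are available, so $S'$ is a single path between two of the $u_i$. Joining its ends to $z$ gives a Hamiltonian cycle of the Petersen graph.
2. *$S'$ contains both leads, on different paths.* Each of these paths ends at some $u_i$. Only one possible end remains, so there is no third path. Joining the two paths by $[h_6,h_1]$ and through $z$ again gives a Hamiltonian cycle. $\square$

Let $G_j$ be obtained from $X_j$ by identifying the outer ends of the leads to one new node $o$ and joining every two marked nodes. The pairs, the set of marked nodes and $\{o\}$ partition $G_j$ into cliques. The numbers of nodes and cliques are

$$n=6\cdot3^j-2,\qquad N=\frac{5\cdot3^j-3}{2}+2=\frac{5n}{12}+\frac43. \tag{1}$$

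**Proposition 1** *$G_j$ has exactly one Hamiltonian cycle, and each of its $n$ edges joins two different cliques of the partition.*

**Proof:**

Lemma 1 provides such a cycle. Conversely, let $C$ be any Hamiltonian cycle of $G_j$. It contains both leads, because $o$ has degree 2.

Delete from $C$ all edges between marked nodes, and split $o$ again. What remains is a cover of $X_j$. By Lemma 2 one of its paths contains both leads. This path closes at $o$ to a cycle contained in $C$, which must be $C$ itself. So no edge was deleted, and Lemma 1 determines $C$. $\square$

### 2.2 The TSP Instances

**Theorem 1** *Let $0<\delta\le1$ and $n=6\cdot3^j-2$ with $j\ge0$. There is an instance on $n$ nodes with $b^*=1$ in which exactly one tour has bottleneck less than $1+\delta$. This tour has length $n$, whereas*

$$\ell^*\le\Big(\frac5{12}+\delta\Big)n+\frac43 .$$

*Consequently $\alpha(\beta)\ge12/(12\beta-7)$ for all $\beta\ge1$. In particular, $\alpha(1)\ge12/5$, and $\alpha(\beta)>2$ for $\beta<13/12$.*

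**Proof:**

For distinct nodes of $G_j$ define

$$w(u,v)=\begin{cases}\delta&\text{if }u,v\text{ lie in the same clique of the partition},\\ 1&\text{if }[u,v]\text{ is any other edge of }G_j,\\ 1+\delta&\text{otherwise.}\end{cases}$$

If $u$ and $v$ lie in different cliques, any path of two edges between them has an edge between different cliques. Its weight is therefore at least $1+\delta\ge w(u,v)$. If they lie in the same clique, $w(u,v)$ is the smallest weight. So the triangle inequality holds.

The tours with bottleneck less than $1+\delta$ are the Hamiltonian cycles of $G_j$. By Proposition 1 there is just one, and all its edges have weight 1.

A tour that visits the cliques one after another has length at most

$$N(1+\delta)+(n-N)\delta=N+\delta n .$$

With (1), this gives the bound on $\ell^*$.

For $\beta<2$ choose $\delta>\beta-1$. Let $j$ tend to infinity and then let $\delta$ tend to $\beta-1$. We obtain $\alpha(\beta)\ge1/(\frac5{12}+\beta-1)=12/(12\beta-7)$. For $\beta\ge2$ the claim follows from Example 1. $\square$

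Theorem 1 uses no complexity assumption. It applies to every method, whatever its running time.

## 3 Upper Bounds

We now show that no construction can raise $12/5$ above 6. The main step is an exchange which may replace many edges of a tour at once. We prepare it with a lemma on matroids.

### 3.1 Bases without Consecutive Elements

For a simplicial complex $\mathcal C$, let $\eta(\mathcal C)$ be its topological connectivity plus 2. Thus $\eta=d$ for a sphere of dimension $d-1$, and $\eta=\infty$ for a contractible complex. We use three known results.

- **Aharoni and Berger [1].** Let $\mathcal C$ be a simplicial complex on the ground set $E$ of a matroid with rank function $r$. If the induced subcomplexes satisfy $\eta(\mathcal C[S])\ge r(E)-r(E\setminus S)$ for all $S\subseteq E$, then some base belongs to $\mathcal C$.
- **Kozlov [13].** The complex of independent sets of a path with $s$ nodes is contractible or homotopy equivalent to a sphere of dimension $\lceil s/3\rceil-1$.
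- **Edmonds [5].** If a vector lies in the base polytope of one matroid and in the independent set polytope of another, then some base of the first is independent in the second.

Matroid intersection and matroid union are solvable in polynomial time, given independence oracles [17].

**Lemma 3** *Let the ground set $E=\{e_1,\dots,e_k\}$ of a matroid $\mathcal M$ be the disjoint union of three or of four bases. Then some base contains no two consecutive elements $e_i,e_{i+1}$. In the case of four bases it can be found in polynomial time.*

**Proof:**

Suppose there are three bases. Let $\mathcal C$ consist of the sets without consecutive elements. For nonempty $S\subseteq E$, the complex $\mathcal C[S]$ is a join of independence complexes of paths with $|S|$ nodes in total. By Kozlov's result, $\eta(\mathcal C[S])\ge|S|/3$. Each base has at least $r(E)-r(E\setminus S)$ elements in $S$, so

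$$|S|/3\ \ge\ r(E)-r(E\setminus S).$$

The theorem of Aharoni and Berger applies.

Suppose there are four bases. The vector with all entries $\frac12$ lies in the base polytope of the union of two copies of $\mathcal M$. It also lies in the independent set polytope of the partition matroid that allows one element from each set $\{e_{2i-1},e_{2i}\}$. Edmonds' theorem gives a union $I$ of two disjoint bases which contains none of these sets.

Now apply the theorem to the restriction of $\mathcal M$ to $I$, with the vector that is $\frac12$ on $I$ and with the sets $\{e_{2i},e_{2i+1}\}\cap I$. The resulting base has no consecutive elements. $\square$

### 3.2 Edges between Classes

Let $C$ be a tour, and let the nodes be partitioned into classes. An edge is *external* if its ends lie in different classes, and *internal* otherwise. We regard the external edges of $C$ as a multigraph on the classes.

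Fix $\kappa\in\{6,8\}$. A nonempty set $D$ of external edges of $C$ is *dense* if

$$|D|>\kappa\,(|U(D)|-1),$$

where $U(D)$ is the set of classes met by $D$. By the theorem of Nash-Williams [15], an edge set without a dense subset is a union of $\kappa$ forests. The inclusion-minimal dense sets are therefore the circuits of the union of $\kappa$ copies of the graphic matroid. If one exists, one can be found in polynomial time.

**Lemma 4** *Let $D$ be a minimal dense set and $e_0\in D$. There is a tour which avoids $e_0$ and all of whose external edges belong to $C$. For $\kappa=8$ it can be found in polynomial time.*

**Proof:**

Put $U=U(D)$. Orient $C$ and list the edges of $D$ in their order along $C$ as $e_0,e_1,\dots,e_k$, with $e_{k+1}=e_0$. Let $e_i$ lead from class $A_i$ to class $B_i$.

By minimality, $\{e_1,\dots,e_k\}$ is a union of $\kappa$ forests. Since $k\ge\kappa(|U|-1)$, these are disjoint spanning trees on $U$. Apply Lemma 3 to the union of two copies of the graphic matroid on $\{e_1,\dots,e_k\}$. We obtain disjoint spanning trees $T_1,T_2$ on $U$ such that $e_0\notin T_1\cup T_2$ and

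$$e_i\in T_1\cup T_2\quad\Longrightarrow\quad e_{i-1},e_{i+1}\notin T_1\cup T_2. \tag{2}$$

We will delete a set $F\subseteq D$ with $e_0\in F$ from $C$. This leaves $|F|$ paths, some of which may be single nodes. Let $\Gamma$ be the multigraph on $U$ which has, for each path, an edge or loop joining the classes of its two ends. Every class has the same degree in $\Gamma$ as in $F$. We choose $F$ in three stages so that $\Gamma$ is connected and has even degrees.

*Stage 1.* Put all edges of $D\setminus(T_1\cup T_2)$ into $F$.

*Stage 2.* Consider $e_i\in T_1$. By (2), both $e_{i-1}$ and $e_{i+1}$ are in $F$. Whatever is decided about other edges, the following holds.

- If $e_i\in F$, then $\Gamma$ contains $[B_{i-1},A_i]$ and $[B_i,A_{i+1}]$.
- If $e_i\notin F$, then $\Gamma$ contains $[B_{i-1},A_{i+1}]$.

These three candidate edges form the walk

$$A_i,\ B_{i-1},\ A_{i+1},\ B_i$$

between the ends of $e_i$. So if $e_i$ is removed from any spanning tree on $U$ containing it, one of its three candidates reconnects the tree.

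Starting with $T_1$, replace its edges one at a time in this way. For each $e_i\in T_1$, decide whether $e_i\in F$ so that the selected candidate belongs to $\Gamma$. Then $\Gamma$ contains a spanning tree, regardless of Stage 3.

*Stage 3.* An even number of classes have odd degree in the part of $F$ chosen so far. The spanning tree $T_2$ contains an edge set whose odd-degree classes are exactly these. Add this set to $F$.

Now $\Gamma$ has an Euler tour. Also $|F|\ge2$, since $F$ is nonempty, has even degrees and has no loops. Traverse the paths of $C-F$ in the order and direction given by the Euler tour. Each path ends in the class where the next one starts, so the two can be joined by an internal edge. This gives the required tour. $\square$

**Corollary 1** *A Hamiltonian graph whose nodes are partitioned into $N$ cliques has a Hamiltonian cycle with at most $6(N-1)$ edges between different cliques. The constant 6 cannot be replaced by one smaller than $12/5$.*

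**Proof:**

Take the cliques as classes, and choose a Hamiltonian cycle with the fewest external edges. By Lemma 4 with $\kappa=6$, these edges contain no dense set. The second statement follows from Proposition 1 and (1). $\square$

### 3.3 Shortening a Tour

We combine a tour $C_1$, which supplies the length bound, with a tour $C_2$, which supplies the bottleneck bound. Number the nodes $1,\dots,n$ along $C_1$, and place them on a line by setting $x_1=0$ and $x_{i+1}=x_i+w(i,i+1)$. Then

$$w(u,v)\le|x_u-x_v|\quad\text{for all }u,v,\qquad x_n\le\ell(C_1). \tag{3}$$

Let $\lambda=\beta\,b(C_2)$. An edge $[u,v]$ is *short* if $|x_u-x_v|<\lambda$, and *long* otherwise. It *spans gap $i$* if $\min\{u,v\}\le i<\max\{u,v\}$.

For $\theta\in[0,\lambda)$, the intervals $[\theta+j\lambda,\theta+(j+1)\lambda)$, $j\in\mathbb Z$, partition the nodes into $N_\theta$ nonempty classes. We call this partition $\Pi_\theta$. All its internal edges are short.

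---

**Algorithm 3.1: Shortening a tour**

**Input:** Tours $C_1,C_2$, a number $\beta\ge1$, and $\kappa\in\{6,8\}$

**Output:** A tour $C$

- **Step 1** Set $C:=C_2$.
- **Step 2** While three short edges of $C$ span the same gap, orient $C$ so that two of them, $(u,u')$ and $(v,v')$, cross it from left to right. Replace these by $[u,v]$ and $[u',v']$.
- **Step 3** If for some $\theta$ the external edges of $C$ under $\Pi_\theta$ contain a dense set, choose a minimal dense set $D$ and a long edge $e_0\in D$. Replace $C$ by the tour of Lemma 4 and go to Step 2. Otherwise stop.

---

**Theorem 2** *For any tours $C_1,C_2$ and any $\beta\ge1$ there is a tour $C$ with*

$$b(C)\le\beta\,b(C_2)\qquad\text{and}\qquad \ell(C)\le\Big(2+\frac4\beta\Big)\ell(C_1).$$

*Hence $\alpha(\beta)\le2+4/\beta$. If $2+4/\beta$ is replaced by $2+6/\beta$ and the data are rational, such a tour can be computed from $C_1$ and $C_2$ in polynomial time.*

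**Proof:**

We first show that the algorithm is well defined and stops.

Step 2 is a 2-exchange and produces a tour. Let $i$ be the gap, so that $u,v\le i<u',v'$. On the line, each new edge lies within the span of one of the two old edges, so it is short. Moreover,

$$|u-v|+|u'-v'|\le(u'-u)+(v'-v)-2 .$$

The sum of $|p-q|$ over the edges $[p,q]$ of $C$ therefore decreases. Each execution of Step 2 ends after at most $n^2$ exchanges.

In Step 3, a short external edge joins classes from adjacent intervals. All short edges between two such classes span a common gap, so there are at most two of them. Thus $D$ has at most $2(|U(D)|-1)$ short edges. Being dense, it contains a long edge. Lemma 4 removes this edge and adds only short edges. So the exchange in Step 3 is made at most $n$ times.

At all times the long edges of $C$ belong to $C_2$. Together with (3) this gives $b(C)\le\lambda$.

It remains to bound the length of the final tour. Let $m$ be its number of long edges, and let $\sigma$ be the sum of $|x_u-x_v|$ over its short edges. Every gap is spanned by at most two short edges, so

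$$\sigma\le2x_n. \tag{4}$$

Since the algorithm has stopped, $C$ has at most $\kappa(N_\theta-1)$ external edges under $\Pi_\theta$, for every $\theta$.

Choose $\theta$ uniformly from $[0,\lambda)$. A long edge is always external, and a short edge $[u,v]$ is external with probability $|x_u-x_v|/\lambda$. Further, $N_\theta-1$ is at most the number of interval endpoints in $(0,x_n]$, which has expectation $x_n/\lambda$. Taking expectations gives

$$m+\frac\sigma\lambda\le\frac{\kappa x_n}{\lambda}. \tag{5}$$

Each long edge has weight at most $b(C_2)=\lambda/\beta$. From (3), (4), (5) and $\beta\ge1$ we conclude that

$$\ell(C)\ \le\ \sigma+\frac{m\lambda}{\beta}\ \le\ \sigma+\frac{\kappa x_n-\sigma}{\beta}\ \le\ \Big(2+\frac{\kappa-2}{\beta}\Big)\ell(C_1).$$

The choice $\kappa=6$ proves the existence statement. Taking $C_1$ and $C_2$ optimal for their respective criteria gives the bound on $\alpha(\beta)$. For $\kappa=8$ all steps take polynomial time, since there are only $O(n)$ different partitions $\Pi_\theta$. $\square$

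For $\beta=1$, Theorems 1 and 2 bound the range of lengths in the Pareto set.

**Corollary 2** *Every Pareto optimal tour has length at most $6\ell^*$. For each $\varepsilon>0$, some instance has a Pareto optimal tour of length at least $(12/5-\varepsilon)\ell^*$.*

**Proof:**

Theorem 2 gives a tour with bottleneck $b^*$ and length at most $6\ell^*$. It dominates every longer tour. The unique bottleneck-optimal tour of Theorem 1 is Pareto optimal. $\square$

## 4 A Polynomial Time Algorithm

To reach the bottleneck $b^*$, Algorithm 3.1 must be given a bottleneck-optimal tour, which is *NP*-hard to find. If we accept the factor 2 for the bottleneck, the factor 6 for the length can be obtained directly. We follow [16] and [4]. The additional ingredient is a 2-connected subgraph which is light in both criteria.

Let $G(t)$ be the graph of all edges of weight at most $t$. The square $H^2$ of a graph $H$ joins all nodes at distance at most two in $H$. If $H$ is 2-connected, then $H^2$ has a Hamiltonian cycle [8], and one can be found in polynomial time, see [2].

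---

**Algorithm 4.1: Tree augmentation**

**Input:** Weights $w$

**Output:** A tour $C$

- **Step 1** Find a minimum spanning tree $T$ and the least $t$ such that $G(t)$ is 2-connected. Set $H:=T$.
- **Step 2** At each node $v$ choose a lightest tree edge $e_v$. For every other tree edge $e$ at $v$ with $w(e)+w(e_v)\le t$, add to $H$ the edge that forms a triangle with $e$ and $e_v$.
- **Step 3** While $H$ has a cut node $c$, add an edge of $G(t)$ joining two components of $H-c$.
- **Step 4** Find a Hamiltonian cycle $C$ of $H^2$. Orient it, and represent each of its edges by a path of one or two edges of $H$.
- **Step 5** While two of these paths have the form $u,v,x$ and $y,u,v$, replace the tour edges $[u,x]$, $[y,v]$ by the edges $[u,y]$, $[x,v]$ of $H$, and orient the new tour.

---

**Theorem 3** *Algorithm 4.1 runs in polynomial time and returns a tour with $\ell(C)\le6\,w(T)\le6\ell^*$ and $b(C)\le2b^*$.*

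**Proof:**

A tour is 2-connected, so $t\le b^*$. Since $G(t)$ is connected, it contains $T$. By the triangle inequality it also contains the edges added in Step 2. The edge required in Step 3 exists because $G(t)-c$ is connected. Hence $H\subseteq G(t)$ and $b(C)\le2t\le2b^*$.

Consider the $n-2$ couples $(e,e_v)$ examined in Step 2, and root $T$ at any node. At a node $v$, the tree edges other than $e_v$ weigh at most as much in total as the edges from $v$ to its children. Therefore

$$\sum_{(e,e_v)}w(e)\le w(T). \tag{6}$$

An edge added in Step 2 has weight at most $2w(e)$. Let $s$ be the number of couples which fail the test in Step 2. Each of these satisfies $t<2w(e)$.

Viewed as links between the $n-1$ edges of $T$, the couples form a tree. The two edges of a couple which passes the test lie in one block of $H$, together with the added edge. So $H$ has at most $s+1$ blocks after Step 2. Each edge added in Step 3 reduces the number of blocks, so that step adds weight at most $st$. By (6), $w(H)\le3w(T)$.

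Each replacement in Step 5 is a 2-exchange. (If $x=y$, only the representing paths change.) It reduces the number of two-edge paths, so there are at most $n$ replacements.

Suppose that afterwards two paths traverse an edge of $H$ in the same direction, from $u$ to $v$. Each of them starts at $u$ or ends at $v$. Only one path starts at $u$, and only one ends at $v$. So they have the form $u,v,x$ and $y,u,v$, which is impossible after Step 5.

Thus every edge of $H$ is used at most twice, and $\ell(C)\le2w(H)\le6w(T)$. $\square$

Ehrgott's component-wise ratios [6] of a tour $C$ with respect to a Pareto optimal tour $C^*$ are

$$R_\ell(C,C^*)=\frac{|\ell(C)-\ell(C^*)|}{\ell(C^*)},\qquad R_b(C,C^*)=\frac{|b(C)-b(C^*)|}{b(C^*)}.$$

The tree algorithm of Section 1.2 guarantees $R_\ell\le1$ and $R_b\le2$. Theorem 3 brings the second ratio down to its limit while keeping the first bounded.

**Corollary 3** *The tour of Algorithm 4.1 satisfies $R_\ell\le5$ and $R_b\le1$ for all Pareto optimal tours $C^*$. No algorithm can guarantee $R_b\le r$ for all $C^*$ with a constant $r<1$.*

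**Proof:**

The first statement follows from Theorem 3. In Example 1 there are Pareto optimal tours with bottlenecks $2$ and $M$. A ratio $r<1$ would require $(1-r)M\le b(C)\le4$, which fails for large $M$. $\square$

## 5 Conclusions

We have studied the metric TSP with length and bottleneck measured by the same weights. The factor 2 of the tree algorithm is compatible with a bottleneck factor of 3, but with no bottleneck factor below $13/12$. The worst-case price in length of an optimal bottleneck is a constant between $12/5$ and 6.

We have not determined this constant. The same gap remains for the best constant in Corollary 1, which seems the natural place to narrow it.

The smallest bottleneck factor compatible with the length factor 2 is also open. The infimum of all $\beta$ with $\alpha(\beta)=2$ lies between $13/12$ and 3. The case $\beta=2$ is of particular interest, and there we have shown $2\le\alpha(2)\le4$. A polynomial time algorithm with both factors equal to 2 would be best possible: in the length by Example 1, and in the bottleneck unless $P=NP$.
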